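# Bootstrap Confidence Sets of Every Order of Accuracy on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coverage error of the bootstrap for the mean of a conditionally $\psi$-weakly dependent process on a network. The block and dependent wild bootstraps of Kojevnikov (2021) were shown to be consistent, without a rate, on networks whose neighborhoods have similar sizes and overlap heavily. For each $k\ge1$ we construct a corrected Gaussian bootstrap that is consistent without these restrictions. When all moments are finite, its coverage error for smooth functions of the mean is at most $n^{o(1)}\{(D/\sqrt n)^k+n^{3/2}\gamma\}$. Here $D\le n^{1/2-\theta}$, $\theta>0$, is the size of the largest neighborhood used, and $\gamma$ is the dependence coefficient beyond these neighborhoods. Stationarity is not required. Neither is a Cramér condition, provided that the number of bootstrap draws is suitably limited. A lower bound shows that the term $n^{3/2}\gamma$ is unavoidable.

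**Keywords.** Conditional bootstrap; Higher-order accuracy; Network dependent process; Conditional $\psi$-weak dependence; Stein's method.

## 1. Introduction

This paper concerns the accuracy of bootstrap confidence sets for the mean of a random field on a single large network. Dependence is measured by the conditional version of the $\psi$-weak dependence of Doukhan and Louhichi (1999) developed by Kojevnikov, Marmer and Song (2021, hereafter KMS). In this framework, Kojevnikov (2021) introduced a block bootstrap and a network version of the dependent wild bootstrap of Shao (2010), and proved that their coverage errors tend to zero.

That result has two limitations. First, it gives no rate, so it does not show that the bootstrap improves on the normal approximation. Second, the blocks, which are metric balls, must have nearly equal sizes, and blocks centered at nearby dependent nodes must nearly coincide. On a $d$-regular graph that is a tree at the scale of the blocks, adjacent blocks share less than a fraction $2/d$ of their nodes, so this requirement fails for $d\ge3$. Leung (2023) finds a related obstruction to cluster-robust inference.

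Later work includes a general theory of conditional bootstrap consistency (Kojevnikov, 2026) and Gaussian approximation for high-dimensional network data (Sasaki and Zheng, 2026). The closest quantitative results are the Berry–Esseen bounds for self-normalized sums under local dependence of Zhang (2021) and Cai, Shao and Zhang (2026). On dependency graphs of bounded degree the latter reach $n^{-1/2}$, the limit of the normal approximation. Rinott and Rotar (2003) and Liu and Austern (2022) obtain higher-order expansions under local and weak dependence, but for sums that are not studentized.

Refinements for studentized statistics are available for time series (Götze and Künsch, 1996; Lahiri, 2010), independent heterogeneous observations (Liu, 1988) and independent clusters (Gafarov and Ura, 2026). We are not aware of a feasible procedure with coverage error $o(n^{-1/2})$ on general networks. Such networks cannot be cut into nearly independent blocks. Moreover, the cumulants of the studentized mean involve quantities such as $\sum_i\operatorname{Var}(Y_i)^2$, which have no evident estimator when each node has its own distribution.

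We propose a bootstrap that passes Gaussian draws through a data-dependent map built from sums of residual products over small connected sets of nodes. It is consistent without the two restrictions on the blocks. Under stronger moment and decay conditions it attains any prescribed order of accuracy, up to a term $n^{3/2}\gamma$ caused by long-range dependence, and we show that this term is sharp. On every dependency graph of bounded degree, for instance, the error can be made $O(n^{-K})$ for any given $K$.

Several ingredients are borrowed.

- Successive inversion of an Edgeworth expansion is due to Hall (1983), Withers (1983) and Abramovitch and Singh (1985); see also Beran (1987).
- Deleting a neighborhood goes back to Stein (1972). It was combined with characteristic functions by Tikhomirov (1980) and Bolthausen (1982), iterated by Barbour (1986), and applied to studentized sums by Comets and Janžura (1998).
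- Finitely many bootstrap draws were studied by Hall (1986), and the smoothing of lattice data by Lahiri (1993).
- Our self-improving bounds follow a pattern from random matrix theory (Erdős, Knowles and Yau, 2013).

The new step is to expand in a class of *sample* statistics that is closed under both deletion and recentering. No population cumulant then has to be estimated.

Section 2 describes the framework and Section 3 the procedure. Section 4 states the results. Appendix A proves them, using the lemmas of Appendix B.

## 2. The Setup

Let $G_n$ be an undirected, possibly weighted, network on $N_n=\{1,\dots,n\}$. Its distance $d_n$ takes values in $[1,\infty]$ on distinct nodes and is measurable with respect to a $\sigma$-field $\mathcal C$, the common shock. We observe $Y_{n,i}\in\mathbb R^v$, $i\in N_n$, with a common conditional mean $\mu_n=\mathsf E[Y_{n,i}\mid\mathcal C]$. Their distributions may otherwise differ. Write $\bar Y_n$ for the sample mean and $\Sigma_n=\operatorname{Var}(\sqrt n\bar Y_n\mid\mathcal C)$.

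For a function of several observations let $\|f\|_{BL}=\|f\|_\infty+\operatorname{Lip}(f)$, with the Lipschitz constant taken relative to $\sum_l\|y_l-y_l'\|$.

**Assumption 2.1.** There are a constant $C_0$ and $\mathcal C$-measurable $\gamma_{n,s}\in[0,1]$, $s=1,2,\dots$, such that for all $I,I'\subset N_n$ with $d_n(I,I')\ge s$ and all bounded Lipschitz $f,g$,
$$
|\operatorname{Cov}(f(Y_{n,I}),g(Y_{n,I'})\mid\mathcal C)|\le C_0|I||I'|\,\|f\|_{BL}\|g\|_{BL}\,\gamma_{n,s}\quad\text{a.s.}\tag{2.1}
$$

After rescaling the coefficients, this covers the dependence assumption of Kojevnikov (2021). We set $\gamma_{n,0}=1$ and $\gamma_{n,\infty}=\inf_s\gamma_{n,s}$. Sums over $s$ without an upper limit include $s=\infty$.

Fix a $\mathcal C$-measurable integer $m_n\ge0$ and write $i\sim j$ if $d_n(i,j)<m_n+1$. In particular, $i\sim i$. Define
$$
\delta_n^\partial(s)=n^{-1}|\{(i,j):\lfloor d_n(i,j)\rfloor=s\}|,\qquad D_n=\max_i|\{j:j\sim i\}|,
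$$
$$
H_n(s)=\{(i,j,i',j'):i\sim j,\ i'\sim j',\ \lfloor d_n(\{i,j\},\{i',j'\})\rfloor=s\}.
$$
Our bounds are expressed through
$$
\eta_n=D_n/\sqrt n\qquad\text{and}\qquad\rho_n=n^{3/2}\gamma_{n,m_n+1}.
$$

The parameter is $\phi(\mu_n)$, where $\phi:\mathbb R^v\to\mathbb R^w$ has Jacobian $J(\cdot)$. Let
$$
\xi_n=\sqrt n\,(\phi(\bar Y_n)-\phi(\mu_n)).
$$
The statistics of Kojevnikov (2021) are $T_{1,n}=\|\xi_n\|$ with $\phi$ the identity, and $T_{2,n}=\xi_n$ with $w=1$. We often omit the subscript $n$.

## 3. The Corrected Bootstrap

Put $x_i=(Y_i-\mu)/\sqrt n$ and $\hat x_i=(Y_i-\bar Y)/\sqrt n$, and let
$$
S=\sum_ix_i,\qquad V=\sum_{i\sim j}x_ix_j^\top .
$$
A hat on an expression means that $x$ is replaced by $\hat x$ and $\mu$ by $\bar Y$. Thus $\hat V$ is the network HAC estimator with the truncated kernel. We also introduce a zeroth coordinate, $x_{i,0}=\hat x_{i,0}=1/n$.

The *pattern* of a tuple $\mathbf i=(i_1,\dots,i_r)\in N_n^r$ is the graph on $\{1,\dots,r\}$ in which $l\ne l'$ are joined when $i_l\sim i_{l'}$. Nodes may be repeated. A tuple is *connected* if its pattern is.

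**Definition 3.1.** For a connected graph $\mathcal H$ on $\{1,\dots,r\}$, $r\ge2$, and labels $\mathbf a\in\{0,\dots,v\}^r$, the corresponding *graph statistic* is
$$
U_{\mathcal H,\mathbf a}=\sum_{\mathbf i\text{ with pattern }\mathcal H}\ \prod_{l=1}^rx_{i_l,a_l}.
$$
Its *weight* is $r-2+r_0$, where $r_0$ is the number of zero labels.

The graph statistics of weight zero are the entries of $V$. We give $\nu=n^{-1/2}$ weight one.

Let $\mathcal B$ be the ring of polynomials in $\nu$ and the graph statistics of positive weight. Their coefficients are smooth functions of $(V,\mu)$ on the set where $V$ is positive definite and $J(\mu)$ has rank $w$. Weights add under multiplication, and the coefficients have weight zero. Elements of $\mathcal B$ are formulas that can be evaluated on any network and any sample.

Fix $k\ge1$. For smooth $\phi$, Lemma B.4 constructs polynomials $q_1,\dots,q_{k-1}:\mathbb R^w\to\mathbb R^w$ by a finite recursion. The coefficients of $q_j$ are elements of $\mathcal B$ of weight $j$, and their formulas depend only on $k$ and $\phi$. For $n\ge3$ the procedure is as follows.

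1. Compute $\hat\sigma=(\hat J\hat V\hat J^\top)^{1/2}$ and $\hat q=\sum_{j<k}\hat q_j$, where $\hat J=J(\bar Y)$.
2. Find the largest closed ball centered at zero, of radius at most $n$, on which $\|\hat q\|+\|\nabla\hat q\|\le1/\log n$. With $\pi$ the projection onto it, set $Q(z)=z-\hat q(\pi(z))$. If there is no such ball, set $Q(z)=z$.
3. Draw $\zeta\sim N(0,I_w)$, independent of the data and of $\mathcal C$, and return $\xi_n^*=\hat\sigma Q^{-1}(\zeta)$.

If $\hat V$ is not positive definite or $\hat J$ has rank below $w$, we use $\hat\sigma=I_w$ and $Q(z)=z$.

The map $Q$ differs from the identity by a contraction bounded by $1/\log n$. It is therefore a homeomorphism, and it is increasing when $w=1$. The bootstrap statistics are $T_{1,n}^*=\|\xi^*_n\|$ and $T_{2,n}^*=\xi_n^*$. The associated pivot is
$$
R_n=Q(\hat Z),\qquad\hat Z=\hat\sigma^{-1}\xi_n .
$$
It is a known function of the data and of $\phi(\mu_n)$, so any set of values of $R_n$ can be inverted into a confidence set.

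**Remark.** Let $\phi$ be the identity and suppose the sample covariance matrix $\hat\Gamma$ is invertible. Then $\xi^*_n=\sqrt n(\bar Y^*-\bar Y)$ for the wild bootstrap sample $Y_i^*=\bar Y+(Y_i-\bar Y)W_i$ with $W_i=\hat x_i^\top\hat\Gamma^{-1}\xi_n^*$. Unlike in the usual dependent wild bootstrap, the law of these multipliers depends on the data.

**Example 3.1.** For a scalar mean and $k=2$, let
$$
\hat a=\sum_i\hat x_i\Big(\sum_{j\sim i}\hat x_j\Big)^2,\qquad
\hat b=\sum_i\hat x_i\sum_{\substack{j\sim l\\ j\sim i\text{ or }l\sim i}}\hat x_j\hat x_l,\qquad
\hat c=\frac1n\sum_{i\sim j}\hat x_i .
$$
Then
$$
\hat q_1(z)=\frac{\hat c\,z^2}{\hat V^{1/2}}-\frac{(\hat a+\hat b)z^2+2\hat b-\hat a}{6\hat V^{3/2}}.\tag{3.1}
$$
On a network without links, $\hat c=0$ and $\hat a=\hat b=\sum_i\hat x_i^3$, which gives the classical correction of the $t$-statistic.

## 4. Bootstrap of the Mean

Assumption 2.1 is in force throughout. Let $c_n^*(\alpha)$ denote the $\alpha$-quantile of the bootstrap statistic given $\mathcal C$ and the data. Conditional probabilities refer to regular versions.

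### 4.1. Consistency

**Assumption 4.1.** For some $p>2$, with probability one, $\sup_{n,i}\mathsf E[\|Y_{n,i}\|^{2p}\mid\mathcal C]<\infty$ and

- (a) $\limsup_n\sum_{s\ge1}\delta_n^\partial(s)\gamma_{n,s}^{1-2/p}<\infty$;
- (b) $n^{-2}\sum_{s\ge0}|H_n(s)|\gamma_{n,s}^{1-2/p}\to0$;
- (c) $\sum_{s>m_n}\delta_n^\partial(s)\gamma_{n,s}^{1-2/p}\to0$;
- (d) $\Sigma_n$ converges to a positive definite $\Sigma$, and the conditional law of $\sqrt n(\bar Y_n-\mu_n)$ converges weakly to $N(0,\Sigma)$.

Parts (a), (b) and (d) are imposed by Kojevnikov (2021, Section 4), with $m_n=2s_n+1$ for block radius $s_n$. The sum in (c) is the contribution of pairs with disjoint blocks to the bias bound that is sent to zero in the proofs there. We drop that paper's conditions on the homogeneity and overlap of the blocks, as well as its additional restrictions on their size.

**Theorem 4.1.** *Under Assumption 4.1, for any choice of the polynomial $\hat q$, the following holds a.s. for $(T_n,T_n^*)=(T_{1,n},T_{1,n}^*)$. The Kolmogorov distance between the bootstrap law of $T_n^*$ and the conditional law of $T_n$ tends to zero in conditional probability, and*
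$$
\sup_{\alpha\in(0,1)}|\mathsf P(T_n\le c_n^*(\alpha)\mid\mathcal C)-\alpha|\to0 .
$$
*The same is true of $T_{2,n}$ if $\phi$ is continuously differentiable, $\mu_n\to\mu_\infty$ and $J(\mu_\infty)\neq0$ a.s.*

This result is little more than HAC consistency, as in KMS. Its role is to show that the corrections do no harm under weak conditions, and that they leave the limiting length of the intervals unchanged.

### 4.2. Accuracy of every order

**Assumption 4.2.** The function $\phi$ is infinitely differentiable and, with probability one,

- (a) $\sup_{n,i}\mathsf E[\|Y_{n,i}\|^p\mid\mathcal C]<\infty$ for every $p$;
- (b) $\limsup_n\sum_{s=1}^{m_n}\delta_n^\partial(s)\gamma_{n,s}<\infty$;
- (c) the eigenvalues of $\Sigma_n$ are bounded away from $0$ and $\infty$, and $\mu_n$ stays in a compact set on which $J$ has rank $w$;
- (d) $\eta_n=O(n^{-\theta})$ for some $\theta>0$.

Condition (b) is weaker than Assumption 4.1(a). Condition (d) bounds the largest neighborhood by $n^{1/2-\theta}$, whereas Assumption 4.1(b) already forces the average one to be $o(\sqrt n)$. Nothing else is assumed about the shape of the network. No central limit theorem is assumed, and neither $\mu_n$ nor $\Sigma_n$ has to converge.

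In practice the bootstrap uses $B=B_n$ independent draws $\zeta_1,\dots,\zeta_B$. Let $\zeta_{l,(j)}$ be the $j$-th smallest of their $l$-th coordinates. Our main result follows.

**Theorem 4.2.** *Let Assumption 4.2 hold, fix $k\ge1$, and suppose that $B\eta_n^2=O(n^{-\theta})$ for some $\theta>0$. Then, a.s., uniformly in $1\le j_1,\dots,j_w\le B$,*
$$
\Big|\mathsf P\big(R_{n,l}\le\zeta_{l,(j_l)}\text{ for all }l\le w\mid\mathcal C\big)-\prod_{l=1}^w\frac{j_l}{B+1}\Big|\le n^{o(1)}(\eta_n^k+\rho_n).
$$
*In particular, if $w=1$ and $T^*_{(1)}\le\dots\le T^*_{(B)}$ are the ordered replicates of $T^*_{2,n}$, then*
$$
\max_{1\le j\le B}\Big|\mathsf P\big(T_{2,n}\le T^*_{(j)}\mid\mathcal C\big)-\frac j{B+1}\Big|\le n^{o(1)}\Big\{\Big(\frac{D_n}{\sqrt n}\Big)^k+n^{3/2}\gamma_{n,m_n+1}\Big\}\quad\text{a.s.}
$$

The $o(1)$ term may depend on $k$ and on the realization of the shock.

**Example 4.1.** Suppose that parts (a) and (c) of Assumption 4.2 hold and that $B$ satisfies the condition of the theorem.

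(i) On a conditional dependency graph of bounded degree, take $m_n=1$. The error is at most $n^{-k/2+o(1)}$ for any $B\le n^{1-\theta}$. In particular, (3.1) gives $n^{-1+o(1)}$.

(ii) If balls grow at most polynomially and $\gamma_{n,s}$ decays geometrically, uniformly in $n$, then $m_n=\lceil\log^2n\rceil$ gives the same rate.

(iii) Suppose that balls of radius $s$ have $O(\lambda^s)$ nodes and $\gamma_{n,s}=O(\lambda^{-\beta s})$, with $\lambda>1$ and $\beta>3$. Take $m_n=\lfloor a\log_\lambda n\rfloor$ with $a<1/2$, and $k$ large. The error is at most $n^{3/2-a\beta+o(1)}$, so every exponent below $(\beta-3)/2$ is attainable.

**Remark.** Theorem 4.2 allows lattice data, because the Monte Carlo noise provides the smoothing. For bounded $D_n$, the range $B\le n^{1-\theta}$ is nearly the largest possible. To see this, take i.i.d. signs on a network without links. Then $R_n$ is a function of $\bar Y_n$ and has an atom of mass at least $c/\sqrt n$. Given this atom, the rank of $R_n$ among the draws falls in a fixed interval of length $2\sqrt B$ with probability at least $3/4$. Hence the error is at least $c'/\sqrt n$ once $B\ge Cn$.

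When the data are smooth, no restriction on $B$ is needed and exact quantiles may be used.

**Assumption 4.3.** With probability one, the conditional law of $(Y_{n,i})_{i\le n}$ has a $C^\infty$ density $f_n$ such that $\|\mathfrak d_1^{\alpha_1}\cdots\mathfrak d_v^{\alpha_v}f_n\|_{L^1}\le n^{o(1)}$ for all $\alpha_1,\dots,\alpha_v\ge0$, where $\mathfrak d_a=n^{-1/2}\sum_i\partial/\partial y_{i,a}$.

This holds, for example, when the observations contain additive i.i.d. Gaussian measurement error with a fixed nonsingular variance.

**Theorem 4.3.** *Under Assumptions 4.2 and 4.3, the total variation distance between the conditional law of $R_n$ and $N(0,I_w)$ is a.s. at most $n^{o(1)}(\eta_n^k+\rho_n)$. In particular,*
$$
\sup_{\alpha\in(0,1)}|\mathsf P(T_{2,n}\le c_n^*(\alpha)\mid\mathcal C)-\alpha|\le n^{o(1)}(\eta_n^k+\rho_n)\quad\text{a.s.}
$$

### 4.3. A lower bound

The first term of the bound can be made smaller than any given power of $n$ by increasing $k$. The second cannot be improved. Let $v=1$, let $\mathcal C$ be trivial, and let $\mathsf P_0$ be the law of i.i.d. standard normal observations.

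**Theorem 4.4.** *Let $c_n$ be possibly randomized critical values such that, under $\mathsf P_0$, $(\sqrt n\bar Y_n,c_n)$ converges in law to a pair of independent real random variables. Fix $C_0>0$, any networks, and any $0<\gamma_n\le n^{-3/2}$. There are laws $\mathsf P_n$ with mean zero, covariance matrix $I_n$ and uniformly bounded moments of each order, satisfying Assumption 2.1 with $\gamma_{n,s}\equiv\gamma_n$ and Assumption 4.3, such that*
$$
\liminf_{n\to\infty}\frac{|\mathsf P_n(\sqrt n\bar Y_n\le c_n)-\mathsf P_0(\sqrt n\bar Y_n\le c_n)|}{n^{3/2}\gamma_n}>0 .
$$

The condition on $c_n$ covers every consistent bootstrap at a fixed level, with exact quantiles or with a fixed or diverging number of draws. Some condition is needed, since a set chosen by a coin toss has exact coverage.

Now fix $\beta>3/2$ and networks satisfying Assumption 4.2(d). Consider the processes with $\gamma_{n,m_n+1}\le n^{-\beta}$ that satisfy Assumption 4.2 with common, sufficiently generous, constants. Theorem 4.2 applies to every sequence of laws in this class, and hence uniformly. Together with Theorem 4.4, it shows that the best worst-case coverage error among these procedures is
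$$
n^{3/2-\beta+o(1)},
$$
and that the corrected bootstrap attains it for $k\ge(\beta-3/2)/\theta$.

## 5. Conclusion

The corrected bootstrap is consistent without homogeneity or overlap conditions on the network. When all moments exist and $\gamma_{n,m_n+1}$ is polynomially small, its coverage error attains the optimal exponent.

Some questions remain. We have not counted the moments needed for a given order, and we do not choose $m_n$ from the data. For vector parameters, the higher-order confidence sets are obtained by inverting $R_n$ and are not Euclidean balls. Finally, the lower bound uses coefficients that are constant in $s$, so it does not establish optimality in Example 4.1(iii).

## References

Abramovitch, L., Singh, K., 1985. Edgeworth corrected pivotal statistics and the bootstrap. *Ann. Statist.* 13, 116–132.

Barbour, A. D., 1986. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72, 289–303.

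Beran, R., 1987. Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Bolthausen, E., 1982. On the central limit theorem for stationary mixing random fields. *Ann. Probab.* 10, 1047–1050.

Cai, Z.-J., Shao, Q.-M., Zhang, Z.-S., 2026. Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

Comets, F., Janžura, M., 1998. A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* 35, 608–621.

Doukhan, P., Louhichi, S., 1999. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84, 313–342.

Erdős, L., Knowles, A., Yau, H.-T., 2013. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 1837–1926.

Gafarov, B., Ura, T., 2026. Refined cluster robust inference. arXiv:2603.24786.

Götze, F., Künsch, H. R., 1996. Second-order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.* 24, 1914–1933.

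Hall, P., 1983. Inverting an Edgeworth expansion. *Ann. Statist.* 11, 569–576.

Hall, P., 1986. On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.* 14, 1453–1462.

Kojevnikov, D., 2021. The bootstrap for network dependent processes. arXiv:2101.12312.

Kojevnikov, D., 2026. On the conditional consistency of the bootstrap. arXiv:2611.02243.

Kojevnikov, D., Marmer, V., Song, K., 2021. Limit theorems for network dependent random variables. *J. Econometrics* 222, 882–908.

Lahiri, S. N., 1993. Bootstrapping the Studentized sample mean of lattice variables. *J. Multivariate Anal.* 45, 247–256.

Lahiri, S. N., 2010. Edgeworth expansions for studentized statistics under weak dependence. *Ann. Statist.* 38, 388–434.

Leung, M. P., 2023. Network cluster-robust inference. *Econometrica* 91, 641–667.

Liu, R. Y., 1988. Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* 16, 1696–1708.

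Liu, T., Austern, M., 2022. Wasserstein-$p$ bounds in the central limit theorem under weak dependence. arXiv:2209.09377.

Rinott, Y., Rotar, V., 2003. On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. *Probab. Theory Related Fields* 126, 528–570.

Sasaki, Y., Zheng, B., 2026. Inference for high-dimensional network data. arXiv:2608.26522.

Shao, X., 2010. The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.

Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2, 583–602.

Tikhomirov, A. N., 1980. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.

Withers, C. S., 1983. Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Ann. Statist.* 11, 577–587.

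Zhang, Z.-S., 2021. Berry–Esseen bounds for self-normalized sums of local dependent random variables. arXiv:2104.03683.

## Appendix A. Proofs of the Main Results

The unit ball of $\|\cdot\|_{BL}$ has a countable subset that is dense for locally uniform convergence, and covariances are continuous under bounded pointwise convergence. Hence, for almost every realization of the shock, (2.1) holds under the regular conditional law for all $n,I,I',s,f,g$ simultaneously.

We fix such a realization, at which the other assumptions also hold, and write $\mathsf P$ and $\mathsf E$ for this law. The network, $\mu$ and $\gamma_s$ are then nonrandom. Let $X_i=Y_i-\mu$.

**Proof of Theorem 4.1.** Consider two products of coordinates of the $X_i$, with at most four factors in total, whose node sets are at distance at least $s$. Censoring the factors at $\pm K$, $K\ge1$, bounds their covariance by $C(K^4\gamma_s+K^{4-2p})$. The choice $K=\gamma_s^{-1/(2p)}$, or $K\to\infty$ if $\gamma_s=0$, gives $C\gamma_s^{1-2/p}$. Therefore $\mathsf EV-\Sigma_n\to0$ by Assumption 4.1(c), and the variances of the entries of $V$ vanish by (b).

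Let $d_i=|\{j:j\sim i\}|$ and let $\bar d$ be their average. Since $|H_n(0)|\ge\sum_id_i^2\ge n\bar d^2$, we have $\bar d=o(\sqrt n)$. With $U=n^{-1}\sum_id_ix_i$,
$$
\hat V-V=-SU^\top-US^\top+n^{-1}\bar d\,SS^\top,\qquad\mathsf E\|U\|\le C\bar d/\sqrt n .
$$
As $S$ is tight, $\hat V\to\Sigma$ in probability.

We always have $\|Q^{-1}(z)-z\|\le1/\log n$. So the bootstrap law of $\xi_n^*$ converges weakly, in probability, to $N(0,J\Sigma J^\top)$, where $J$ is the limiting Jacobian. By the delta method this is also the limit law of $\xi_n$.

The limiting distribution functions of $T_{1,n}$ and $T_{2,n}$ are continuous and strictly increasing on their supports. Pólya's theorem gives the first assertion. Moreover, $c_n^*(\alpha)$ converges in probability to the limiting quantile, which gives the second assertion for each $\alpha$. Monotonicity in $\alpha$ makes it uniform. ∎

In the next two proofs the bound is trivial when $\rho_n>1$. We therefore assume $\rho_n\le1$ and use the conventions of Appendix B.

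**Proof of Theorem 4.2.** Let $\zeta'$ be a standard normal scalar, and put
$$
h(z)=\prod_{l=1}^wh_l(z_l),\qquad h_l(y)=\mathsf P(y\le\zeta_{l,(j_l)})-\mathsf P(y\le\zeta'-n).
$$
The draws have independent coordinates and are independent of the data, and $R_n\lesssim1$ on $\Omega_n$. Hence the probability in the theorem differs from $\mathsf E'h(R_n)$ by a negligible amount. For a standard normal vector $\zeta$, exchangeability gives $\mathsf Eh(\zeta)=\prod_lj_l/(B+1)+O(n^{-\infty})$.

The Fourier transform of $h_l$ is
$$
\mathcal Fh_l(t)=\frac{\mathsf Ee^{\mathrm it\zeta_{l,(j_l)}}-\mathsf Ee^{\mathrm it(\zeta'-n)}}{\mathrm it}.
$$
It is $O(n)$, since $B=O(n)$. By Lemma B.6 it is also at most $C_M|t|^{-1}\min\{1,(\sqrt B/|t|)^M\}$ for every $M$. Thus, uniformly in $j_l$ and for every $\delta>0$,
$$
\int|\mathcal Fh_l|=O(\log n),\qquad\int_{|t|>n^\delta\sqrt B}|\mathcal Fh_l|=O(n^{-\infty}).
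$$
Fourier inversion gives
$$
|\mathsf E'h(R_n)-\mathsf Eh(\zeta)|\le\int|\mathcal Fh(t)|\,\big|\mathsf E'e^{\mathrm it^\top R_n}-e^{-\|t\|^2/2}\big|\,dt .
$$
Take $\delta<\theta/4$ and split the integral into three regions.

- By Lemma B.4, the region $\|t\|\le n^\delta$ contributes $\lesssim n^{C\delta}(\eta^k+\rho)$, with $C$ independent of $\delta$.
- By Lemma B.5, the region $n^\delta\le\|t\|\le n^{-\delta}/\eta$ contributes a negligible amount.
- In the remaining region some $|t_l|$ exceeds $n^\delta\sqrt B$ for large $n$, so the contribution is $O(n^{-\infty})$.

Since $\delta$ is arbitrarily small, the first assertion follows. For $w=1$ the map $Q$ is increasing, so $T_{2,n}\le T^*_{(j)}$ if and only if $R_n\le\zeta_{1,(j)}$. ∎

**Proof of Theorem 4.3.** Here all statistics are computed from the uncensored data, which changes nothing on $\Omega_n$.

Let $\Omega_n'$ be the event that $\|\hat V-\Sigma_n\|\le\lambda_{\min}(\Sigma_n)/2$ and that each statistic $\hat U$ of weight $g\ge1$ appearing in $\hat q$ is at most $\ell_n'\eta^g$ in absolute value. By (B.8), we can choose $\ell_n'=n^{o(1)}$ so that $\Omega_n\subset\Omega_n'$ for large $n$. The event $\Omega'_n$ depends only on the residuals $Y_i-\bar Y$.

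Let $\chi:\mathbb R^v\to[0,1]$ be smooth, compactly supported and equal to one on $[-1,1]^v$. Put $\varpi=1_{\Omega_n'}\chi(S/\ell_n)$, so that $1_{\Omega_n}\le\varpi\le1$.

Fix the residuals and regard $R_n$ as a function of $S$, through $\bar Y=\mu+\nu S$. On the support of $\varpi$ we have $R_n=\hat Z-\hat q(\hat Z)$ for large $n$. Its Jacobian there is $A(\hat V,\mu)+o(1)$, with $A$ defined in (B.4), and its higher derivatives are bounded. Consequently, the vector field
$$
\Lambda=\nabla_S(t^\top R_n)/\|\nabla_S(t^\top R_n)\|^2
$$
and all its derivatives are $O(1/\|t\|)$.

The operator $\mathfrak d_a$ annihilates the residuals and acts as $\partial/\partial S_a$. Use $e^{\mathrm it^\top R_n}=-\mathrm i\Lambda^\top\nabla_Se^{\mathrm it^\top R_n}$ and integrate by parts $M$ times against $f_n$. Assumption 4.3 gives
$$
|\mathsf E\varpi e^{\mathrm it^\top R_n}|\lesssim\|t\|^{-M},\qquad\|t\|\ge1 .
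$$
For $\|t\|\le n^\delta$, Lemma B.4 shows that $\mathsf E\varpi e^{\mathrm it^\top R_n}-e^{-\|t\|^2/2}\lesssim n^{C\delta}(\eta^k+\rho)$.

By Fourier inversion, the measure $\mathsf E[\varpi1\{R_n\in\cdot\}]$ has a density that is uniformly within $n^{(C+w)\delta+o(1)}(\eta^k+\rho)$ of the standard normal density. This measure is supported in the ball of radius $n^\delta$ for large $n$, and it differs from the law of $R_n$ by a negligible mass. Integrating over the ball and letting $\delta$ be arbitrarily small proves the first assertion.

For the second, note that $T_{2,n}\le c_n^*(\alpha)$ if and only if $R_n\le\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal distribution function. ∎

**Proof of Theorem 4.4.** Let $(\zeta,c)$ be the limiting pair and $h(z)=\mathsf P(z\le c)$. The function $h$ has limits $1$ and $0$ at $\mp\infty$, so it is not almost everywhere equal to a quadratic polynomial. Hence there is $g\in C_c^\infty(\mathbb R)$ with
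$$
\mathsf Eg(\zeta)\zeta^l=0\quad(l=0,1,2),\qquad\mathsf Eg(\zeta)h(\zeta)\ne0 .
$$
We scale $g$ so that $|g|\le1$ and $|g''|\le1$. Put $S=\sqrt n\bar Y$ and define
$$
d\mathsf P_n=(1+\tau g(S))\,d\mathsf P_0,\qquad\tau=\min\{C_0/3,1/2\}\,n^{3/2}\gamma_n .
$$
Both $\mathsf E_0[Y_i\mid S]$ and $\mathsf E_0[Y_iY_j\mid S]$ are polynomials in $S$ of degree at most two, so the means and covariances are unchanged. The moment bounds and Assumption 4.3 follow because $g$ and its derivatives are bounded. The difference of the two probabilities is $\tau\mathsf E_0[g(S)1\{S\le c_n\}]$, and this expectation tends to $\mathsf Eg(\zeta)h(\zeta)\neq0$.

It remains to verify (2.1). Let $g_l$ be the coefficients of $g$ in the orthonormal Hermite basis. They vanish for $l\le2$, and $\sum_ll(l-1)g_l^2=\mathsf Eg''(\zeta)^2\le1$.

Take disjoint sets $I,I'$, and put $a=|I|/n$, $b=|I'|/n$ and $g_I=\mathsf E_0[g(S)\mid Y_I]$. Mehler's formula gives $\mathsf E_0g_I^2=\sum_lg_l^2a^l\le a^3$. The variables $g_I$ and $g_{I'}$ are mutually orthogonal projections of $g_{I\cup I'}$. Therefore
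$$
\mathsf E_0(g_{I\cup I'}-g_I-g_{I'})^2=\sum_{l\ge3}g_l^2\{(a+b)^l-a^l-b^l\}\le ab(a+b)\le\frac{2|I|^2|I'|^2}{n^3}.
$$

Let $F$ and $F'$ be functions of $Y_I$ and $Y_{I'}$ bounded by one, and center them under $\mathsf P_0$. Their $L^2(\mathsf P_0)$ norms are at most one, and
$$
\operatorname{Cov}_{\mathsf P_n}(F,F')=\tau\mathsf E_0[FF'(g_{I\cup I'}-g_I-g_{I'})]-\tau^2\mathsf E_0[Fg_I]\,\mathsf E_0[F'g_{I'}].
$$
By the Cauchy–Schwarz inequality, its absolute value is at most $3\tau|I||I'|n^{-3/2}\le C_0|I||I'|\gamma_n$. ∎

## Appendix B. Auxiliary Results

Throughout, Assumption 4.2 holds and $\rho\le1$. We use the following conventions.

- $a_n\lesssim b_n$ means $|a_n|=O(n^\delta b_n)$ for every $\delta>0$.
- $O(n^{-\infty})$ means $O(n^{-M})$ for every $M$.
- A sequence is *negligible* if it is $O(n^\delta\rho+n^{-1/\delta})$ for every $\delta>0$. The symbol $\varepsilon_n$ denotes any such sequence. Since $\eta\ge n^{-1/2}$, we have $\varepsilon_n\lesssim\eta^k+\rho$.
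- For random variables $W$, we write $W\prec s_n$ if $\mathsf E(|W|/s_n-n^\delta)_+$ is negligible for every $\delta>0$.

By Assumption 4.2(a) and a diagonal argument, there is $b_n=n^{o(1)}$ with $\max_i\mathsf E\|X_i\|^21\{\|X_i\|>b_n\}=O(n^{-\infty})$. We censor all coordinates of the $X_i$ at $\pm b_n$ and keep the notation. This preserves (2.1), changes covariances by $O(n^{-\infty})$, and leaves the sample unchanged with probability $1-O(n^{-\infty})$. Thus $X_i\lesssim1$ and $\mathsf EX_i=O(n^{-\infty})$.

If $P$ is a product of a fixed number of coordinates, and $F$ depends only on nodes not adjacent to those of $P$, then (2.1) gives
$$
\operatorname{Cov}(P,F)\lesssim n\gamma_{m+1}\|F\|_{BL}.\tag{B.1}
$$
We also use repeatedly that at most $C_rD^{r-j}$ connected $r$-tuples have prescribed nodes in $j\ge1$ given positions. Indeed, the remaining positions can be ordered so that each is joined to a prescribed or an earlier one.

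Put $X_{i,0}=1$. A *local sum of order $r$* is a finite sum of expressions
$$
L=\sum_{\mathbf i\text{ connected}}c_{\mathbf i}M_{\mathbf i},\qquad M_{\mathbf i}=n^{-r/2}\prod_{l=1}^rX_{i_l,a_l},
$$
where the labels $a_l$ are fixed and not all zero, and the $c_{\mathbf i}$ are nonrandom with $\max|c_{\mathbf i}|\lesssim1$.

**Lemma B.1.** *A local sum of order $r$ satisfies $L-\mathsf EL\prec\eta^{r-1}$. Moreover, $\mathsf EL\lesssim\eta^{r-2}$ if $r\ge2$, and $\mathsf EL=O(n^{-\infty})$ if $r=1$.*

*Proof.* It suffices to treat a single expression. If only one label is nonzero, then $\mathsf EL=O(n^{-\infty})$.

Otherwise, let $\gamma(i,j)=\gamma_s$ with $s=\min\{\lfloor d(i,j)\rfloor,m+1\}$. Separating one random factor from the others gives
$$
\mathsf EM_{\mathbf i}\lesssim n^{-r/2}\sum_{l\ne l'}\gamma(i_l,i_{l'})+O(n^{-\infty}).
$$
By Assumption 4.2(b) and $\rho\le1$, we have $\sum_{i,j}\gamma(i,j)=O(n)$. Counting tuples with two prescribed nodes yields $\mathsf EL\lesssim n^{1-r/2}D^{r-2}=\eta^{r-2}$.

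For a sequence $\Lambda\ge1$, let $(\mathrm P_\Lambda)$ be the statement that every local sum of every order $r\ge2$ satisfies $L\prec\Lambda\eta^{r-2}$. Counting all connected tuples proves $(\mathrm P_D)$.

**Claim.** *If $(\mathrm P_\Lambda)$ holds, then $L-\mathsf EL\prec\sigma:=\sqrt\Lambda\,\eta^{r-1}$ for every local sum of order $r\ge1$.*

Fix $\delta>0$ and an integer $p\ge1$. Put $W=L-\mathsf EL$, $y=n^\delta\sigma$, and
$$
f(x)=x^{2p-1}(1+x^2)^{1/2-p},\qquad g(x)=xf(x).
$$
The function $f$ and all its derivatives are bounded, and $g(x)\asymp\min\{x^{2p},|x|\}$. Also $|f^{(j)}|\le Cg^{1-(j+1)/(2p)}$ for $1\le j<2p$. We have
$$
\mathsf Eg(W/y)=y^{-1}\sum_{\mathbf i}c_{\mathbf i}\,\mathsf E[(M_{\mathbf i}-\mathsf EM_{\mathbf i})f(W/y)].\tag{B.2}
$$

Let $L_{\mathbf i}$ be the sum of the terms of $L$ whose tuple has a node adjacent to a node of $\mathbf i$. Counting gives
$$
L_{\mathbf i}/y\lesssim\eta,\qquad\operatorname{Lip}((W-L_{\mathbf i})/y)\lesssim1,\qquad y^{-1}n^{-r/2}\sum_{\mathbf i}|c_{\mathbf i}|\lesssim\sqrt n .
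$$
By (B.1), replacing $f(W/y)$ by $f((W-L_{\mathbf i})/y)$ on the right of (B.2) therefore produces a quantity $\lesssim\rho$. Subtract this quantity and expand $f((W-L_{\mathbf i})/y)$ around $W/y$ to obtain
$$
\mathsf Eg(W/y)\le\sum_{j=1}^{2p-1}\frac{\mathsf E|K_jf^{(j)}(W/y)|}{y^{j+1}}+n^{o(1)}(\rho+\sqrt n\,\eta^{2p}),\tag{B.3}
$$
where $K_j=\sum_{\mathbf i}c_{\mathbf i}(M_{\mathbf i}-\mathsf EM_{\mathbf i})L_{\mathbf i}^j$.

Each $K_j$ is a local sum of order $(j+1)r$. To see this, concatenate the tuples, and in the part containing $\mathsf EM_{\mathbf i}$ give the positions of $\mathbf i$ the label zero. Hence $(\mathrm P_\Lambda)$ gives $K_j\prec\Lambda\eta^{(j+1)r-2}$, and this bound is at most $\sigma^{j+1}$ for large $n$.

By Jensen's inequality, the $j$-th term of (B.3) is at most
$$
Cn^{-\delta(j+1)/2}(\mathsf Eg(W/y))^{1-(j+1)/(2p)}+\varepsilon_n .
$$
Young's inequality now gives $\mathsf Eg(W/y)\le Cn^{-\delta p}+n^{1/2+o(1)}\eta^{2p}+\varepsilon_n$.

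Since $(|x|-1)_+\le Cg(x)$ and $p$ is arbitrary, we obtain $\mathsf E(|W|/\sigma-n^\delta)_+=O(n^{2\delta}\rho+n^{-M})$ for every $M$. The left side decreases in $\delta$, and $\delta$ can be taken arbitrarily small. This proves the claim.

Together with the bound on the mean, the claim shows that $(\mathrm P_\Lambda)$ implies $(\mathrm P_{\sqrt\Lambda})$. So $(\mathrm P_\Lambda)$ holds with $\Lambda=D^{2^{-j}}$ for every $j$. As $D\le n$, this implies $(\mathrm P_1)$. One more application of the claim completes the proof. ∎

A graph statistic with $r_0<r$ zero labels is $n^{-r_0/2}$ times a local sum of order $r$. If $r_0=r$, it is at most $C(D/n)^{r-1}\le C\eta^{2r-2}$. Hence every graph statistic $U$ of weight $g$ satisfies $U\prec\eta^g$. Also $S\prec1$ and $V-\mathsf EV\prec\eta$, while $\mathsf EV-\Sigma_n\to0$ because $n\gamma_{m+1}\le n^{-1/2}$.

There are countably many graph statistics. For each $j$ and all large $n$, the probability that censoring occurs, or that one of $S$, $V-\mathsf EV$ and the first $j$ graph statistics exceeds $n^{1/j}$ times its bound, is at most $n^{1/j}\rho+n^{-j}$. Letting $j$ grow slowly with $n$ produces a sequence $1\le\ell_n=n^{o(1)}$ and events $\Omega_n$ with the following properties.

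- $\mathsf P(\Omega_n^c)$ is negligible.
- On $\Omega_n$ nothing is censored, $\|S\|\le\ell_n$, and $\|V-\Sigma_n\|=o(1)$ uniformly.
- For each fixed $U$ of weight $g$ and all large $n$, $|U|\le\ell_n\eta^g$ on $\Omega_n$.

Write $\mathsf E'W=\mathsf E[W1_{\Omega_n}]$. Note that $W\prec s_n$ implies $\mathsf E|W|1_{\Omega_n^c}\le s_n\varepsilon_n$.

Let $\mathcal A=\mathcal B[S]$, where the coordinates of $S$ have weight zero. An element whose terms all have weight at least $g$ is $\lesssim\eta^g$ on $\Omega_n$. Define
$$
A=A(V,\mu)=(JVJ^\top)^{-1/2}J,\qquad Z=AS,\qquad\text{so that}\quad AVA^\top=I_w,\tag{B.4}
$$
where $J=J(\mu)$. For $t\in\mathbb R^w$ put $u=\mathrm it$ and $\lambda=1+\|t\|$.

Consider $F=Ge^{u^\top(Z+\Pi)}$. Here $G\in\mathcal A$ is homogeneous of weight $g$, and $\Pi\in\mathcal A^w$ has only terms of positive weight, or is zero. Let $\mathbf y$ list the arguments of $F$: the coordinates of $S$, the distinct entries of $V$, and finitely many other graph statistics. The quantities $\mu$ and $\nu$ are held fixed.

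Let $\mathbf y^{(i)}$ be the value of $\mathbf y$ after all coordinates of $x_j$ are set to zero for every $j\sim i$. For $1\le b\le v$ and a multi-index $\alpha$, put
$$
L_{b,\alpha}=\sum_ix_{i,b}(\mathbf y-\mathbf y^{(i)})^\alpha .
$$
Then $L_{b,0}=S_b$, and $L_{b,\alpha}=V_{bc}$ if $\partial^\alpha=\partial/\partial S_c$.

In general, a coordinate of $\mathbf y-\mathbf y^{(i)}$ is a sum over the tuples of a given pattern that have a node adjacent to $i$. Concatenating tuples shows that $L_{b,\alpha}$, $\alpha\neq0$, is a finite sum of graph statistics. Their weight is the weight of $\mathbf y^\alpha$ plus
$$
\kappa(\alpha)=|\alpha|+|\alpha|'-1,\tag{B.5}
$$
where $|\alpha|'$ counts the derivatives in arguments other than $S$. Thus $L_{b,\alpha}\partial^\alpha$ raises weights by $\kappa(\alpha)$. Apart from $\alpha=0$ and the first derivatives in $S$, we have $\kappa(\alpha)\ge\max\{1,|\alpha|-1\}$.

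**Lemma B.2.** *For every $p\ge1$, uniformly in $t$,*
$$
\Big|\mathsf E'\sum_{|\alpha|\le p}\frac{(-1)^{|\alpha|}}{\alpha!}L_{b,\alpha}\partial^\alpha F\Big|\le\eta^g\big\{\lambda(1+\lambda\eta)^p\varepsilon_n+n^{1/2+o(1)}(\lambda\eta)^{p+1}\big\}.
$$

*Proof.* Divide each coordinate of $\mathbf y$ by $\eta$ raised to its weight. By counting tuples, the rescaled coordinates have Lipschitz constants $\lesssim1$ as functions of $X$, and the rescaled increments $\mathbf y-\mathbf y^{(i)}$ are $\lesssim\eta$. These bounds hold for every sample.

Multiply $\eta^{-g}F$ by a smooth cutoff that equals one near all values taken on $\Omega_n$. Choose it to confine $V$ to a fixed compact set of positive definite matrices, and the other rescaled coordinates to $[-2\ell_n,2\ell_n]$. The resulting function $\tilde F$ is globally defined, and its derivatives of order $j$ in the rescaled coordinates are $\lesssim\lambda^j$.

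The variable $\tilde F(\mathbf y^{(i)})$ depends only on nodes not adjacent to $i$. By (B.1) and $\mathsf EX_i=O(n^{-\infty})$,
$$
\Big|\sum_i\mathsf E\,x_{i,b}\tilde F(\mathbf y^{(i)})\Big|\le\lambda\varepsilon_n .
$$
Expand $\tilde F(\mathbf y^{(i)})$ around $\mathbf y$ to order $p$. The remainders contribute $\lesssim\sqrt n(\lambda\eta)^{p+1}$.

On $\Omega_n$ the Taylor terms are those in the statement, divided by $\eta^g$. The rescaled $L_{b,\alpha}$ is $\prec\eta^{\kappa(\alpha)}$ for $\alpha\ne0$, and $\prec1$ for $\alpha=0$. Since $\kappa(\alpha)\ge|\alpha|-1$, the contribution of $\Omega_n^c$ is at most $\lambda(1+\lambda\eta)^p\varepsilon_n$. ∎

Fix $k$. We write $\approx$ between two functions of $t$ if, for some constant $C$, their difference is $\lesssim\lambda^C(\eta^k+\rho)$ uniformly in $t$. The variable $u$ has weight zero. For $G\in\mathcal A[u]$ define the Gaussian average
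$$
\mathcal NG=e^{-u^\top u/2}\int G|_{S=s}\,e^{u^\top As}\,N(0,V)(ds)\ \in\mathcal B[u].
$$

**Lemma B.3.** *There is an $\mathbb R[u]$-linear map $G\mapsto P_G$ from $\mathcal A[u]$ to $\mathcal B[u]$, depending only on $k$ and $\phi$, such that*
$$
\mathsf E'[Ge^{u^\top Z}]\approx e^{u^\top u/2}\,\mathsf E'P_G .
$$
*If $G$ is homogeneous of weight $g<k$, then $P_G-\mathcal NG$ has only terms of weight above $g$. Moreover, $P_1=1$ at $u=0$.*

*Proof.* Let $G\in\mathcal A$ have weight $g$. Apply Lemma B.2 with $\Pi=0$ and $p\ge k$ so large that $\sqrt n\,\eta^{p+1}=O(\eta^k)$. Terms of weight at least $k$ are $\approx0$. Therefore
$$
\mathsf E'[S_bGe^{u^\top Z}]\approx\mathsf E'\big[\{(V\nabla_SG)_b+(VA^\top u)_bG+\mathcal R_bG\}e^{u^\top Z}\big],\tag{B.6}
$$
where
$$
\mathcal R_bG=e^{-u^\top Z}\sum_{1\le\kappa(\alpha)<k-g}\frac{(-1)^{|\alpha|+1}}{\alpha!}L_{b,\alpha}\partial^\alpha(Ge^{u^\top Z})\in\mathcal A[u].
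$$
The terms of $\mathcal R_bG$ have weight above $g$, and their formulas do not depend on $p$.

We define $P_G$ on monomials by downward induction on $g$, starting with $P_G=0$ for $g\ge k$. For fixed $g$ we use upward induction on the degree in $S$.

If $G\in\mathcal B$, put $\psi(s)=\mathsf E'[Ge^{su^\top Z}]$ for $0\le s\le1$. Differentiate in $s$, and apply (B.6) to $A_{lb}G$ with $su$ in place of $u$. By (B.4),
$$
\psi'(s)\approx s\,u^\top u\,\psi(s)+\sum_{l,b}u_l\,\mathsf E'[\{\mathcal R_b(A_{lb}G)\}(su)\,e^{su^\top Z}].
$$
The induction hypothesis applies to the last sum. Integrate this differential equation, noting that the errors are multiplied by $e^{(1-s^2)u^\top u/2}\le1$. This gives the assertion with
$$
P_G(u)=G+\sum_{l,b}u_l\int_0^1P_{\mathcal R_b(A_{lb}G)}(su)\,ds .\tag{B.7}
$$
Here $\mathcal NG=G$, the integral has weight above $g$, and $P_G(0)=G$.

For a monomial of positive degree in $S$, write it as $S_bG$ with the smallest possible $b$ and use (B.6). The first two terms on the right have lower degree in $S$, and the third has higher weight. We define $P_{S_bG}$ as the sum of the three corresponding polynomials. Its part of weight $g$ is $\mathcal N(S_bG)$, because Gaussian integration by parts gives
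$$
\mathcal N(S_bG)=\mathcal N\{(V\nabla_SG)_b+(VA^\top u)_bG\}.
$$
This completes the induction. ∎

**Lemma B.4.** *There are polynomials $q_1,\dots,q_{k-1}$, depending only on $k$ and $\phi$, with the coefficients of $q_j$ in $\mathcal B$ and of weight $j$, such that*
$$
\mathsf E'e^{\mathrm it^\top R_n}\approx e^{-\|t\|^2/2}.
$$
*For every $K$ there is also $\Pi\in\mathcal A^w$, with only terms of positive weight, such that $R_n-Z-\Pi\lesssim\eta^K$ on $\Omega_n$.*

*Proof.* We have $\bar Y=\mu+\nu S$ and $\hat x_{i,a}=x_{i,a}-S_ax_{i,0}$ for $a\ge1$. Substituting the second identity replaces nonzero labels by zeros. Hence each graph statistic $U$ of weight $g$ satisfies
$$
\hat U=U+(\text{an element of }\mathcal A\text{ with weights above }g).\tag{B.8}
$$
Taylor's formula now gives, on $\Omega_n$ and up to an error $\lesssim\eta^K$ for any prescribed $K$,
$$
\hat Z=Z+(\text{weights}\ge1),\qquad\hat q_j(\hat Z)=q_j(Z)+(\text{weights}\ge j+1).\tag{B.9}
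$$
This holds for any polynomials $q_j$ with coefficients of weight $j$.

On $\Omega_n$, the coefficients of $\hat q$ are $\lesssim\eta$ and $\hat Z\lesssim1$. So for large $n$ the ball in Step 2 contains $\hat Z$, and $R_n=\hat Z-\hat q(\hat Z)$. This proves the second assertion.

Let $R^{(j)}=\hat Z-\sum_{l<j}\hat q_l(\hat Z)$. Expanding $e^{u^\top(R^{(j)}-Z)}$ through weight $k-1$ gives $G_j\in\mathcal A[u]$ with
$$
\mathsf E'e^{u^\top R^{(j)}}\approx\mathsf E'[G_je^{u^\top Z}]\approx e^{u^\top u/2}\,\mathsf E'P_{G_j}.
$$
The polynomial $G_j-1$ has only positive weights and vanishes at $u=0$. By Lemma B.3, the same is true of $P_{G_j}-1$.

Suppose that $P_{G_j}-1$ has only weights at least $j$, as it does for $j=1$. Write its part of weight $j$ as $u^\top\tilde P(u)$ with $\tilde P\in\mathcal B[u]^w$, assigning each monomial to the first coordinate of $u$ that divides it. Define $q_j(z)$ by replacing each $u^\alpha$ in $\tilde P$ with the Hermite polynomial $\mathrm{He}_\alpha(z)$.

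Under $S\sim N(0,V)$ the vector $Z$ is standard normal, so $\mathcal N(q_j(Z))=\tilde P(u)$. By (B.9),
$$
G_{j+1}=G_j-u^\top q_j(Z)+(\text{weights}\ge j+1).
$$
Lemma B.3 shows that the parts of weight $j$ cancel, so $P_{G_{j+1}}-1$ has only weights at least $j+1$.

After $k-1$ steps, $\mathsf E'P_{G_k}\approx\mathsf P(\Omega_n)\approx1$, and $R^{(k)}=R_n$ on $\Omega_n$. ∎

**Derivation of (3.1).** Let $a,b,c$ be the statistics of Example 3.1 without hats. The weight-one part of $\mathcal R_1(V^{-1/2})$ is $-\frac12V^{-3/2}\{au^2+b(1+uZ)\}$. By (B.7), the weight-one part of $P_1$ is
$$
-V^{-3/2}\{bu/2+(a+b)u^3/6\}.
$$
Also $\hat Z=Z+cV^{-1/2}Z^2$ up to weight two. The Hermite substitution then gives (3.1).

**Lemma B.5.** *For every $\delta>0$, the supremum of $|\mathsf E'e^{\mathrm it^\top R_n}|$ over $n^\delta\le\|t\|\le n^{-\delta}/\eta$ is negligible.*

*Proof.* In this range $\|t\|\le\sqrt n$. By Lemma B.4 with $K$ arbitrarily large, it suffices to treat $E=e^{u^\top(Z+\Pi)}$ for a fixed $\Pi$. For $G\in\mathcal A$ homogeneous of weight $g$, set
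$$
\beta(G)=\eta^{-g}\sup_t|\mathsf E'[GE]|,
$$
with the supremum over the stated range. Then $\beta(G)\lesssim1$.

Apply Lemma B.2 to $F=A_{lb}GE$, multiply by $t_l/\|t\|^2$, and sum over $l$ and $b$. By (B.4), the term $\alpha=0$ and the first derivatives in $S$ add up to
$$
\Big\{-\mathrm iG+\frac{t^\top Z}{\|t\|^2}G-\frac{t^\top AV\nabla_SG}{\|t\|^2}-\mathrm i\frac{t^\top AV\nabla_S(t^\top\Pi)}{\|t\|^2}G\Big\}E .
$$
Each other $\alpha$ contributes finitely many terms $c(t)G'E$, where $|c(t)|\le C\|t\|^{|\alpha|-1}$ and $G'$ is homogeneous of weight at least $g+\max\{1,|\alpha|-1\}$.

In our range, $\|t\|^{-1}$, $\eta$ and $\|t\|\eta$ are all at most $n^{-\delta}$. So every term except $-\mathrm iGE$ is a finite sum of terms $c(t)G'E$, with $G'$ homogeneous of some weight $g'$ and $|c(t)|\eta^{g'}\le Cn^{-\delta}\eta^g$. Consequently,
$$
\beta(G)\le Cn^{-\delta}\sum_{G'}\beta(G')+\varepsilon_n+O(n^{1-\delta p}),
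$$
where the sum is over a finite set that does not depend on $n$.

Start from $G=1$ and iterate $M$ times. This gives $\beta(1)\le n^{-M\delta+o(1)}+\varepsilon_n+O(n^{1-\delta p})$. Both $M$ and $p$ are arbitrary. ∎

**Lemma B.6.** *Let $\zeta_{(j)}$ be the $j$-th order statistic of $B$ independent standard normal variables. For every $M\ge1$ there is $C_M$, independent of $j$ and $B$, such that $|\mathsf Ee^{\mathrm it\zeta_{(j)}}|\le C_M(\sqrt B/|t|)^M$.*

*Proof.* Up to a constant,
$$
\log\Phi(x)=-x^2/2+\log\int_0^\infty e^{xy-y^2/2}\,dy .
$$
The derivatives of order $r\ge2$ of the last term are the cumulants of $N(x,1)$ conditioned to be positive. This law is strongly log-concave with constant one, so its central moments are bounded uniformly in $x$. Hence $(\log\Phi)^{(r)}$ is bounded for each $r\ge2$.

The density of $\zeta_{(j)}$ is $f=e^{-\Psi}\propto\Phi^{j-1}(1-\Phi)^{B-j}\Phi'$. Therefore $|\Psi^{(r)}|\le C_rB\le C_rB^{r/2}$ for $r\ge2$. Integration by parts gives
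$$
\int(\Psi')^{2p}f=(2p-1)\int(\Psi')^{2p-2}\Psi''f,
$$
and so $\int(\Psi')^{2p}f\le C_pB^p$ by induction.

Finally, $f^{(M)}/f$ is a linear combination of products of derivatives of $\Psi$ whose orders sum to $M$. Thus $\|f^{(M)}\|_{L^1}\le C_MB^{M/2}$, and $M$ integrations by parts prove the result. ∎
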